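# Near-Optimality of the Generalized Gilmore–Lawler Bound for Quadratic Shortest Paths on Random Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how strong a lower bound branch-and-bound can certify for the Quadratic Shortest Path Problem on a square directed grid. The costs are independent, identically distributed, bounded and nonconstant. Let $k$ be the number of arcs of a path. Consider any tree that branches on arcs, has $T$ leaves, and bounds each leaf by an arbitrary linear or semidefinite relaxation of size at most $N$, where $N\ge k$. The tree may depend on the costs, but the relaxations available for each subproblem are fixed beforehand. If $u=\log T+\log N(\log\log N)^2$ is at most a small constant times $k$, then with high probability every such tree leaves a gap of $\Omega\big(k^2/(\sqrt u\,\log(k/u))\big)$. Conversely, the generalized Gilmore–Lawler bound on $r\le k/2$ consecutive arcs is a linear program of size $O(2^rk^4)$, and its gap is $O(k^2/\sqrt r)$ with high probability. For budgets $TN\ge k^8$ in the above range, this gap is therefore optimal within a factor $O(\log^2k)$. Moreover, proving optimality requires $2^{\Omega(k)}$ leaves, even if each leaf uses a semidefinite program of size $2^{ck/\log^2k}$ for a small constant $c$.

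**Keywords:** Quadratic Shortest Path Problem, Lower bounds, Branch-and-bound, Semidefinite relaxations, Random instances

## 1 Introduction

In the Quadratic Shortest Path Problem (QSPP), a path pays for each of its arcs and for each pair of its arcs. Such costs arise, for instance, in route planning with correlated travel times [20]. The problem is strongly NP-hard [19], and exact methods for it depend on good lower bounds.

Rostami, Malucelli, Frey and Buchheim [19] adapted the bound of Gilmore [9] and Lawler [15] to the QSPP. They strengthened it by conditioning on two consecutive arcs, and observed that $r$ consecutive arcs give a hierarchy of bounds whose running time is exponential in $r$. On grids with random costs, their generalized Gilmore–Lawler (GGL) bound beat a semidefinite bound [3], although a substantial gap remained. They proposed stronger reformulations and branch-and-bound as the next steps.

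Later work developed exact methods [18] and stronger semidefinite relaxations [12]. It also showed that the adjacent QSPP, on which the hierarchy relies, is hard in general digraphs [11, 18]. It remains polynomially solvable in acyclic ones, which are the only ones considered here. These papers leave a basic question open: how much of the gap can be closed with a given effort, and can another bounding scheme do much better than GGL?

Three lines of research are related to this question.

The first concerns random quadratic problems. Their feasible solutions all have nearly the same cost [5]. Nevertheless, branch-and-bound with a particular linear programming bound needs very large trees on random assignment instances [7].

The second concerns semidefinite formulations of arbitrary design. Lee, Raghavendra and Steurer [16] proved superpolynomial worst-case size bounds, and exponential bounds were obtained recently [8, 14]. For random constraint satisfaction problems, a preprint of Brown-Cohen and Raghavendra [4] treats arbitrary linear formulations by the pseudo-calibration method of [1]. These results concern a single formulation, whereas a branch-and-bound tree is built after the costs are seen.

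The third concerns sparse principal component analysis, where a similar trade-off between time and signal strength is supported by low-degree calculations [6].

In this paper we answer the question for random grids, up to logarithmic factors. We first bound the gap of the GGL hierarchy. We then prove that no combination of branching on arcs and linear or semidefinite bounding does substantially better. The proof constructs, inside every sufficiently large subproblem, a cheap point of every small relaxation. The construction fails with such small probability that it works for all subproblems at once, and hence for trees that depend on the costs.

The tools come from several sources. We use pseudo-calibration [1] and the unpredictable paths of [2, 10]. We also use the principle that noise brings a positive semidefinite matrix function close to a low-degree square, which appears in [8, Theorem 3.4]. We claim no priority for that principle, but we prove the quantitative form that we need.

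## 2 Problem formulation and main result

Let $k$ be even. The graph has vertex set $\{0,\dots,k/2\}^2$, with arcs pointing right and up. A *path* runs from $(0,0)$ to $(k/2,k/2)$ and has $k$ arcs. There are at most $k^2$ arcs and at most $2^k$ paths. Logarithms are binary.

Let $\mathcal E$ consist of all single arcs and all unordered pairs of distinct arcs. The vector $y(P)\in\{0,1\}^{\mathcal E}$ marks the $M=k(k+1)/2$ elements contained in a path $P$. The costs $q\in[0,1]^{\mathcal E}$ are independent, with a common nonconstant distribution of mean $\bar q$. After scaling, this includes the uniform distribution on $\{1,\dots,10\}$ used in [19]. The problem is

$$z^*=\min_P\ \langle q,y(P)\rangle .$$

**Lemma 1.** *For $k\ge4$, with probability at least $1-e^{-k}$, every path has cost within $k^{3/2}$ of $\bar qM$.*

*Proof.* By Hoeffding's inequality, a given path violates this with probability at most $2e^{-2k}$. Sum over all paths. $\square$

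A *subproblem* forces some arcs into the path and forbids some others. A *relaxation of size $N$* of a subproblem is a set

$$K=\{\pi(X):X\in\mathcal A,\ X\succeq0\}\subseteq\mathbb R^{\mathcal E}$$

that contains $y(P)$ for every path $P$ of the subproblem. Here $\mathcal A$ is an affine space of symmetric $N\times N$ matrices and $\pi$ is an affine map. The relaxation gives the bound $\inf_{Y\in K}\langle q,Y\rangle$. Linear programs with $N$ nonnegative variables are the diagonal case. We do not assume that $K$ is symmetric or efficiently constructible.

**Definition 1.** A *bounding scheme of size $N$* assigns to each subproblem a list of at most $2^{k^2}$ relaxations of size at most $N$. The lists do not depend on $q$. The bound of a subproblem is the best bound in its list. A *cover* is a family of subproblems that together contain every path, and its value is the least bound of a member. We write $LB_T(q)$ for the largest value of a cover with at most $T$ members.

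The leaves of a tree that branches on arcs form a cover. Thus $LB_T$ allows a perfect branching rule. The lists also allow a perfect choice among exponentially many formulations or sets of cutting planes.

**Theorem 1.** *There is a constant $c>0$, depending only on the cost distribution, with the following property. Fix a bounding scheme of size $N\ge k\ge4$ and an integer $T\ge1$ such that*

$$u:=\log T+\log N\,(\log\log N)^2\le ck .$$

*Then, with probability at least $1-2e^{-k}$,*

$$z^*-LB_T\ \ge\ \frac{c\,k^2}{\sqrt u\,\log(k/u)} .$$

The proof occupies Sections 4 and 5. Taking both summands of $u$ to be at most $ck/2$ gives the following.

**Corollary 1.** *There is $c'>0$, depending only on the cost distribution, such that the following holds for large $k$. For every bounding scheme of size at most $2^{c'k/\log^2k}$, with probability at least $1-2e^{-k}$, every cover of value $z^*$ has more than $2^{c'k}$ members.*

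Complete enumeration uses at most $2^k$ leaves, so this is tight up to the constant in the exponent.

## 3 Lower bounding schemes

We now show that Theorem 1 is nearly attained, both by one large relaxation and by many small ones. Following [19], split each pair cost evenly: put $Q_{ef}=Q_{fe}=q_{\{e,f\}}/2$ for $e\ne f$, and $Q_{ee}=q_e$.

### 3.1 The generalized Gilmore–Lawler bound

Fix $1\le r\le k/2$. A path $P=(e_1,\dots,e_k)$ has *windows* $W_j(P)=(e_j,\dots,e_{j+r-1})$ for $1\le j\le k-r+1$. Its $i$-th arc lies in $n_i=\min\{i,r,k+1-i\}$ windows. For a window $W=(e_j,\dots,e_{j+r-1})$, define

$$z_W=\min_{P\supseteq W}\ \sum_{i=j}^{j+r-1}\frac1{n_i}\sum_{f\in P}Q_{e_if},
\qquad
GGL_r=\min_P\sum_j z_{W_j(P)} . \tag{1}$$

For $r=1,2$ these are the bounds of [19]. For larger $r$, they make explicit the extension suggested there.

**Theorem 2.** *Let $k\ge6$ and $1\le r\le k/2$. Then $GGL_r$ is the bound of a linear relaxation of size $O(2^rk^4)$. With probability at least $1-2e^{-k}$,*

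$$z^*-GGL_r\le 6k^2/\sqrt r .$$

*Proof.* There are at most $2^rk^2$ windows. Join two of them if they are consecutive windows of a path. In this acyclic graph, take a unit flow from the first windows to the last ones, and let $\varphi_W$ be the flow through $W$. For each $W$, take a source–target flow $x^W$ of value $\varphi_W$ in the grid, with $x^W_e=\varphi_W$ for all $e\in W$. This uses $O(2^rk^4)$ nonnegative variables. Define $Y$ by the following identity in $q$:

$$\langle q,Y\rangle=\sum_W\sum_{e_i\in W}\frac1{n_i}\sum_fQ_{e_if}\,x^W_f .$$

Every $y(P)$ arises in this way. Minimizing first over the flows $x^W$ and then over $\varphi$ gives (1).

Put $a_j^2=\sum_{i=j}^{j+r-1}n_i^{-2}$. For fixed $j$ and $P$, the double sum in (1) is a linear form in independent costs, whose squared coefficients add up to at most $ka_j^2$. It falls more than $ka_j$ below its mean with probability at most $e^{-2k}$. With probability at least $1-e^{-k}$, this happens for no pair $(j,P)$. The means do not depend on $P$, and their sum over $j$ is $\bar qM$. Hence $GGL_r\ge\bar qM-k\sum_ja_j$.

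Finally,

$$a_j^2\le\frac1r+\frac2j+\frac2{k+2-r-j},$$

so $\sum_ja_j\le k/\sqrt r+4\sqrt{2k}\le5k/\sqrt r$. Lemma 1 completes the proof. $\square$

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $TN\ge k^8$, and let $r=\lfloor\frac12\log(TN)\rfloor$. Then $GGL_r$ has size $O(TN)$ and, with probability at least $1-4e^{-k}$,*

$$z^*-GGL_r\le O\big(\log(k/u)\,\log\log N\big)\cdot(z^*-LB_T).$$

*The factor on the right is $O(\log^2k)$.*

*Proof.* Combine Theorems 1 and 2, using $u\le3r(\log\log N)^2$ and $\log N\le k$. $\square$

### 3.2 Branching with an eigenvalue bound

**Theorem 3.** *Let $k\ge4$ and let $1\le w\le k$ be an integer. There is a cover with at most $(w+1)^{k/w}$ members, each with a relaxation of size at most $k^2$, whose value is at least $z^*-6k^{3/2}\sqrt w$ with probability at least $1-2e^{-k}$.*

*Proof.* Enumerate the vertices reached after $w,2w,\dots$ steps. For each choice, forbid all arcs outside the rectangles spanned by consecutive chosen vertices, including the two terminals. At most $4kw$ arcs remain.

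Use the positive semidefinite matrices indexed by the remaining arcs that have trace $k$ and entry sum $k^2$, and read $Y$ from their entries. The resulting bound is at least $\bar qM-k\|\Xi\|_{\rm op}$, where $\Xi$ is the corresponding submatrix of $Q-\mathbb EQ$.

For a unit vector $x$, Hoeffding's inequality gives $\Pr(|x^\top\Xi x|>\sqrt{6kw})\le2e^{-12kw}$. The norm is at most twice the maximum of $|x^\top\Xi x|$ over a $\frac14$-net with at most $9^{4kw}$ points. Thus, with probability at least $1-e^{-k}$, we have $\|\Xi\|_{\rm op}\le5\sqrt{kw}$ in all subproblems. Apply Lemma 1. $\square$

With $T=(w+1)^{k/w}$, this gap equals $6k^2\sqrt{\log(w+1)/\log T}$. The dependence on $T$ in Theorem 1 is therefore also sharp up to logarithmic factors.

## 4 Positivity under noise

In this section, $\sigma$ is uniform on a finite cube $\{\pm1\}^I$ and $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$. A matrix-valued function has an expansion $R=\sum_S\widehat R(S)\chi_S$, and $R_{=d}$ denotes its part of degree $d$. We use the inner product $\langle R,R'\rangle=\mathbb E\operatorname{tr}(R^\top R')$ and its norm $\|R\|$.

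The noise operators

$$H_sR=\sum_Se^{-s|S|}\widehat R(S)\chi_S\qquad(s\ge0)$$

form a semigroup of self-adjoint contractions. They are averaging operators, so they preserve pointwise semidefinite inequalities.

**Definition 2.** A function $\Lambda$ with values in the symmetric $N\times N$ matrices is *$D$-positive* if $\langle\Lambda,RR^\top\rangle\ge0$ for every $R$ with $N$ rows and degree at most $D$.

The next identity is the amplitude-damping decomposition from quantum information, written in Fourier coefficients.

**Lemma 2.** *Let $p=1-e^{-2s}$. For $\alpha\subseteq I$, put*

$$R_\alpha=p^{|\alpha|/2}\sum_{S\supseteq\alpha}e^{-s|S\setminus\alpha|}\widehat R(S)\chi_{S\setminus\alpha}.$$

*Then $H_s(RR^\top)=\sum_\alpha R_\alpha R_\alpha^\top$, and*

$$\sum_{|\alpha|=a}\|(R_\alpha)_{=d-a}\|^2=\binom dap^a(1-p)^{d-a}\,\|R_{=d}\|^2 . \tag{2}$$

*In particular, $H_s$ preserves $D$-positivity.*

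*Proof.* Write $R=A+\sigma_iB$, where $A$ and $B$ do not depend on $\sigma_i$. Noise in coordinate $i$ turns $RR^\top$ into

$$(A+e^{-s}\sigma_iB)(A+e^{-s}\sigma_iB)^\top+pBB^\top .$$

Repeating this for all coordinates gives the first identity, and Parseval's identity gives (2). The last assertion holds because $\deg R_\alpha\le\deg R$. $\square$

We need two standard inequalities.

First, let a binomial variable have mean $\mu$. The probability that it is at least $a\ge\mu$, or at most $a\le\mu$, is at most

$$\exp\big(-a\ln(a/\mu)+a-\mu\big)\le\exp\big(-(\sqrt a-\sqrt\mu)^2\big). \tag{3}$$

Second, Bonami's inequality [17] states that $\|f\|_4\le3^{d/2}\|f\|_2$ for scalar $f$ of degree at most $d$. By Minkowski's inequality, it also holds for matrix-valued functions, with $\|R\|_4=(\mathbb E\|R\|_F^4)^{1/4}$.

For a symmetric matrix $A$, let $\operatorname{tr}A_-$ be the sum of the absolute values of its negative eigenvalues.

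**Lemma 3.** *Let $h=2^J$ with $J\ge1$, and let $D\ge12h(2J+1)^2$. If $\Lambda$ is $D$-positive, then*

$$\mathbb E\operatorname{tr}(H_8\Lambda)_-\le2N(3/4)^h\,\|\Lambda\| .$$

*Proof.* Assume $\|\Lambda\|=1$, and put $\delta=4/h$ and $B=12h$. Call $F$ *admissible* if $0\preceq F\preceq\mathrm{Id}$ pointwise, and write $\omega(F)=\mathbb E\operatorname{tr}F$. Let $\gamma_i$ be the least nonnegative number such that

$$-\langle H_{i\delta}\Lambda,F\rangle\le\gamma_i\sqrt{\omega(F)}\qquad\text{for all admissible }F.$$

Since $\|F\|^2\le\omega(F)$, we have $\gamma_i\le1$. We claim that, for $i\ge h$,

$$\gamma_i\le\tfrac12\gamma_{i-1}+\sum_{j=1}^Je^{-2^j}\gamma_{i-2^j}+\zeta,\qquad\zeta=3\cdot2^{-D}\sqrt N. \tag{4}$$

Fix an admissible $F$. Put $\omega=\omega(F)$ and $\Theta=H_\delta F$, so that $\langle H_{i\delta}\Lambda,F\rangle=\langle H_{(i-1)\delta}\Lambda,\Theta\rangle$. The function $4(\Theta-\Theta^2)$ is admissible and has expected trace at most $4\omega$. Hence

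$$-\langle H_{(i-1)\delta}\Lambda,\Theta-\Theta^2\rangle\le\tfrac12\gamma_{i-1}\sqrt\omega . \tag{5}$$

*Splitting the square.* Starting from $\Theta$, apply Lemma 2 successively with the times $s_j=2^{j-1}\delta$, for $j=1,\dots,J$. Since $s_j\le s_J=2$, the numbers $p_j=1-e^{-2s_j}$ satisfy $p_j\ge s_j/4$. Thus $p_jB\ge6\cdot2^j$.

After $j$ stages, $H_{(2^j-1)\delta}(\Theta^2)$ is a sum of squares indexed by histories $(\alpha_1,\dots,\alpha_j)$. Stop a history at the first stage $j$ at which

$$|\alpha_j|>p_j(2j+1)^2B .$$

Let $F_j$ be the sum of the squares stopped at stage $j$. Place the factors of the histories that are never stopped side by side in one matrix $R$. The functions $F_j$ and $RR^\top$ are admissible, and

$$\langle H_{(i-1)\delta}\Lambda,\Theta^2\rangle=\sum_{j=1}^J\langle H_{(i-2^j)\delta}\Lambda,F_j\rangle+\langle H_{(i-h)\delta}\Lambda,RR^\top\rangle . \tag{6}$$

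By (2), the squared norms of the homogeneous parts of the factors are described by the following process, of total mass at most $\omega$. The initial degree $d_0$ equals $d$ with mass $e^{-2\delta d}\|F_{=d}\|^2$. At stage $j$, the number $a_j=|\alpha_j|$ is binomial with parameters $d_{j-1}$ and $p_j$, and $d_j=d_{j-1}-a_j$.

*Stopped histories.* The quantity $\omega(F_j)$ is the mass stopped at stage $j$. There are three cases.

- The part with $d_{j-1}\le(2j)^2B$ has mass at most $e^{-p_jB}\omega$, by (3).
- If $d_{j-1}>(2j)^2B$ and $j\ge2$, then $d_{j-2}>(2j)^2B$ while $a_{j-1}\le p_{j-1}(2j-1)^2B$. By (3), this has mass at most $e^{-p_{j-1}B}\omega$.
- If $j=1$, the event $d_0>4B$ has mass at most $e^{-8\delta B}\omega=e^{-384}\omega$.

Therefore

$$\omega(F_j)\le2e^{-3\cdot2^j}\omega\le e^{-2\cdot2^j}\omega. \tag{7}$$

*Surviving histories.* These have $a_J\le D$. Since $1-p_J=e^{-4}$,

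$$\|R_{=d}\|^2\le\max_{a\le D}\binom{d+a}{a}e^{-4d}\,\omega\le2^D27^{-d}\,\omega .$$

Write $R=R_0+R_1$, where $R_0$ collects the degrees at most $D$. Bonami's inequality gives

$$\|R_1\|_4\le2^{D/2}\sqrt\omega\sum_{d>D}3^{-d}\le2^{-D}\sqrt\omega .$$

We have $RR^\top-R_0R_0^\top=RR_1^\top+R_1R^\top-R_1R_1^\top$. Since $\|R\|_{\rm op}\le1$ pointwise and $\omega\le N$, this difference has norm at most $2\|R_1\|+\|R_1\|_4^2\le\zeta\sqrt\omega$. As $H_{(i-h)\delta}\Lambda$ is $D$-positive, the last term of (6) is at least $-\zeta\sqrt\omega$. Together with (5) and (7), this proves (4).

*Solving the recurrence.* We have

$$\tfrac23+\sum_{j\ge1}\Big(\frac4{3e}\Big)^{2^j}<1
\qquad\text{and}\qquad
\tfrac12+\sum_{j\ge1}e^{-2^j}<\tfrac23 .$$

Induction gives $\gamma_i\le(3/4)^{i-h}+3\zeta$, the cases $i\le h$ being trivial. Thus $\gamma_{2h}\le2\sqrt N(3/4)^h$. Since $2h\delta=8$, it remains to let $F(\sigma)$ be the projector onto the negative eigenspace of $H_8\Lambda(\sigma)$. $\square$

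## 5 The limits of bounding schemes

We now prove Theorem 1. Let $h$ be the least power of two with $h\ge10\log N$, so that $(3/4)^h\le N^{-4}$. Put

$$D=12h(2\log h+1)^2,\qquad m=\max\{D,\lceil3\log T\rceil\},\qquad w=\Big\lfloor\frac k{12m}\Big\rfloor,$$

$$b=\lfloor\log w\rfloor+1,\qquad\tau=12b^2 .$$

Then $u/2\le m=O(u)$ and $k/24\le mw\le k/12$. By choosing $c$ small, we may assume that $w$, and hence $k$, exceeds any prescribed constant.

### 5.1 Random paths inside a subproblem

Place $2m$ squares of side $3w$, called *blocks*, corner to corner along the diagonal, starting at the source. Our random path crosses the blocks independently and then follows a fixed route to the target.

Inside a block, the path makes $w$ rounds. In each round it takes one step, right or up, and then crosses a unit square, called a *cell*, from its lower left corner to its upper right corner. After $w$ rounds it is on the antidiagonal of the block. It completes the block along the mirror image of its first half.

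The sequence of single steps is the *skeleton*. It determines which cells are visited. Every potential cell $\gamma$ has an independent uniform sign $\varepsilon_\gamma$, which selects the upper route $(+)$ or the lower route $(-)$ around it. Distinct potential cells have disjoint arcs, and none of these arcs is a possible single step. The construction has two properties that we use below.

- Given the skeleton, the presence of an arc depends on at most one sign. The sign of a cell affects only the eight arcs of that cell and its mirror image.
- Two routes through a block that visit $Z$ common cells share at most $6Z$ arcs in that block.

To choose the skeleton, we use a multiscale construction in the manner of Häggström and Mossel [10]. Take independent variables $\theta_{j,a}$, uniform on $[0,1]$, and put

$$\rho_t=\Big\lfloor\frac1b\sum_{i=1}^t\sum_{j=0}^{b-1}\theta_{j,\lceil i/2^j\rceil}\Big\rfloor\qquad(0\le t\le w).$$

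The increments of $\rho$ are $0$ or $1$. The single step of round $t$ goes right exactly when $\rho_t-\rho_{t-1}=1$.

**Lemma 4.** *If $Z$ counts the common cells of two independent skeletons in one block, then $\mathbb Ee^{Z/\tau}\le2$.*

*Proof.* The cells of round $t$ coincide exactly when $\rho_t=\rho'_t$. For $0\le t'<t\le w$, the interval $\{t'+1,\dots,t\}$ contains a dyadic interval of length $2^j>(t-t')/4$. Its variable $\theta_{j,a}$ does not affect $\rho_0,\dots,\rho_{t'}$, and it has coefficient $2^j/b$ in the sum defining $\rho_t$. Given all other variables, $\rho_t$ therefore takes any prescribed value with probability at most $4b/(t-t')$.

Apply this successively to $d$ meeting times, and sum over the gaps between them. We obtain

$$\mathbb E\binom Zd\le\Big(4b\sum_{g=1}^w\frac1g\Big)^d\le(4b^2)^d .$$

Thus $\mathbb E(1+1/(8b^2))^Z\le2$. Finally, $\ln(1+1/(8b^2))\ge1/\tau$. $\square$

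Call a subproblem *heavy* if it contains the random path with probability at least $1/T$. Every cover with at most $T$ members has a heavy member.

**Lemma 5.** *Every heavy subproblem supports a distribution $\nu$ on paths of the following form. The path is fixed outside $m$ active blocks. In the active blocks, the skeletons and signs are all independent, and the signs are uniform. If $Z_i$ counts the common cells of two independent samples in active block $i$, then $\mathbb Ee^{Z_i/\tau}\le8$.*

*Proof.* The constraints of a subproblem concern individual arcs, so its probability is a product over the blocks. Since $(3/4)^m\le1/T$, at least $m$ blocks satisfy their constraints with probability at least $3/4$. Make $m$ such blocks active, and fix a feasible route elsewhere.

Call a skeleton *safe* if all choices of signs satisfy the constraints of its block. If a skeleton is not safe, at least half of the choices fail, because a violated constraint depends on at most one sign. In an active block, the skeleton is therefore safe with probability at least $1/2$.

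Condition each active skeleton on being safe. This leaves the signs unchanged and increases the expectation in Lemma 4 by a factor of at most four. $\square$

From now on, $Z=\sum_iZ_i$, where the sum runs over the active blocks. We have $\mathbb EZ^{4m}\le(4m)!\,8^m\tau^{4m}$. Together with Lemma 5, this gives

$$\mathbb EZ_i\le3\tau,\qquad(\mathbb EZ_i^4)^{1/2}\le14\tau^2,\qquad\mathbb EZ^d\le(7m\tau)^d\quad(0\le d\le4m). \tag{8}$$

### 5.2 A point in every small relaxation

Fix a heavy subproblem, its distribution $\nu$, and a relaxation $K$ of that subproblem of size at most $N$. Put $\bar y=\mathbb E_\nu\,y(P)$, which lies in $K$.

Let $I$ be the set of unordered pairs of distinct potential cells in the active blocks. Let $e_\gamma^+$ and $e_\gamma^-$ be the first arcs of the two routes around a cell $\gamma$. Define $\Pi:\mathbb R^{\mathcal E}\to\mathbb R^I$ by

$$(\Pi Y)_{\{\gamma,\gamma'\}}=\sum_{s,s'\in\{\pm1\}}ss'\,Y_{\{e^s_\gamma,\,e^{s'}_{\gamma'}\}} .$$

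For $P$ drawn from $\nu$, put $v=\Pi y(P)$. Its entry at $\{\gamma,\gamma'\}$ is $\varepsilon_\gamma\varepsilon_{\gamma'}$ if both cells are visited, and is zero otherwise. Thus $v$ has exactly $M'=\binom{mw}2$ nonzero entries, and $\Pi\bar y=0$.

We view a set $S\subseteq I$ as a graph on cells. Let $O(S)$ be its set of vertices of odd degree, and let $1_S$ indicate that every cell touched by $S$ is visited. Then

$$v^S:=\prod_{i\in S}v_i=1_S\prod_{\gamma\in O(S)}\varepsilon_\gamma. \tag{9}$$

**Lemma 6.** *Among the graphs $S$ with $d\ge1$ edges on a given set of $n$ vertices:*

1. *at most $n^d$ have any prescribed set $O(S)$;*
2. *at most $(d+1)n^{d+1}$ have $|O(S)|=2$;*
3. *at most $dn^{d-1}$ have $O(S)=\emptyset$ and touch a prescribed vertex.*

*Proof.* Listing the edges of a graph in all orders and orientations gives $2^dd!$ words of length $2d$. With independent uniform signs $\varepsilon_j$, the number of words whose letters of odd multiplicity form $O$ is

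$$\mathbb E\Big[\Big(\sum_{j=1}^n\varepsilon_j\Big)^{2d}\prod_{j\in O}\varepsilon_j\Big]\le(2d-1)!!\,n^d\le2^dd!\,n^d .$$

This proves the first claim. For the second, append the two odd vertices in either order. Each graph then gives $2^{d+1}d!$ words of length $2d+2$ in which all multiplicities are even. The third claim follows from the first by symmetry, since a graph with $d$ edges and even degrees touches at most $d$ vertices. $\square$

Put

$$\lambda=(14m\tau)^{-1/2},\qquad\beta=e^{-8}\lambda,\qquad\varrho=3\sqrt{k\tau}.$$

For large $w$ we have $m\tau\le k$. We may therefore assume that $\beta^2M'\ge1$ and $\beta\ge4/k$. By (8),

$$\lambda^{2d}\,\mathbb EZ^d\le2^{-d}\qquad(0\le d\le4m). \tag{10}$$

**Lemma 7.** *For at least half of all $\sigma\in\{\pm1\}^I$, there is $Y\in K$ with*

$$\langle\mathbf 1,Y\rangle=M,\qquad\|Y-\bar y\|_2\le\varrho,\qquad\langle\sigma,\Pi Y\rangle\ge\beta M'/8 .$$

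*Proof.* For each $P$ in the support of $\nu$, choose a feasible matrix $X(P)$ with $\pi(X(P))=y(P)$. Restrict these matrices to the span of their ranges. As in [13], let $X_0$ maximize the determinant over their convex hull, and change basis so that $X_0=\mathrm{Id}$. Differentiating $\ln\det$ at $X_0$ in the direction $X(P)-X_0$ gives $\operatorname{tr}X(P)\le N$. Hence $\|X(P)\|_F\le N$. Put $y_0=\pi(X_0)$.

Define

$$\Lambda=\sum_{|S|\le2D}\lambda^{|S|}\,\mathbb E_\nu[X(P)v^S]\,\chi_S,\qquad g_P=\sum_{|S|\le2D}\beta^{|S|}v^S\chi_S,$$

$$L=\mathbb E_\nu\,g_P,\qquad\tilde y=\mathbb E_\nu[g_P\,y(P)] .$$

These are functions of $\sigma$, and $H_8\Lambda=\mathbb E_\nu[g_PX(P)]$. Our candidate point is

$$Y=\frac{\tilde y+y_0/k}{L+1/k}=\pi\Big(\frac{H_8\Lambda+X_0/k}{L+1/k}\Big). \tag{11}$$

The matrix in (11) is an affine combination of the matrices $X(P)$. It therefore lies in $\mathcal A$, and $\langle\mathbf1,Y\rangle=M$. We check four events.

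*Positivity.* If $\deg R\le D$, then $\operatorname{tr}(X(P)RR^\top)$ is nonnegative and has degree at most $2D$. Consequently,

$$\langle\Lambda,RR^\top\rangle=\mathbb E_\nu\mathbb E_\sigma\Big[\operatorname{tr}(X(P)RR^\top)\prod_{i\in I}(1+\lambda v_i\sigma_i)\Big]\ge0 .$$

So $\Lambda$ is $D$-positive.

To bound its norm, fix the skeletons and expand $X(P)$ in the signs $\varepsilon$, with Fourier coefficients $X_O$. Then $\sum_O\|X_O\|_F^2\le N^2$. Let primes denote an independent sample. By (9), Lemma 6(1) applied to the $Z$ common cells, and the Cauchy–Schwarz inequality,

$$\sum_{|S|=d}\|\mathbb E_\nu[X(P)v^S]\|_F^2
=\mathbb E\sum_{|S|=d}1_S1'_S\operatorname{tr}\big(X_{O(S)}X'_{O(S)}\big)\le N^2\,\mathbb EZ^d .$$

Thus $\|\Lambda\|^2\le2N^2$ by (10), and Lemma 3 gives $\mathbb E\operatorname{tr}(H_8\Lambda)_-\le3N^{-2}$. Hence $H_8\Lambda+X_0/k\succeq0$, except with probability at most $3k/N^2\le1/10$.

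*Normalization.* By (9) and Lemma 6(1),

$$\sum_{|S|=d}(\mathbb E_\nu v^S)^2\le\mathbb EZ^d. \tag{12}$$

So $\mathbb EL=1$ and $\operatorname{Var}L\le e^{-16}$. Hence $1/2\le L\le3/2$, except with probability at most $1/100$.

*Objective value.* Let $U=\langle\sigma,\Pi\tilde y\rangle$. Its Fourier coefficient at a set $S$ of size $d$ is

$$\big(d\beta^{d-1}\,1_{d\le2D+1}+(M'-d)\beta^{d+1}\,1_{d\le2D-1}\big)\,\mathbb E_\nu v^S .$$

Thus $\mathbb EU=\beta M'$. Using $\beta^2M'\ge1$, (10) and (12), we get

$$\operatorname{Var}U\le(\beta M')^2\sum_{d\ge1}(d+1)^2e^{-16d}.$$

Hence $U\ge\beta M'/2$, except with probability at most $1/100$.

*Distance from the mean.* By Parseval's identity,

$$\mathbb E\|\tilde y-L\bar y\|_2^2=\sum_{d=1}^{2D}\beta^{2d}\sum_{|S|=d}\|\operatorname{Cov}_\nu(y,v^S)\|_2^2. \tag{13}$$

We bound the inner sum according to $|O(S)|$, which is even.

Each coordinate of $y$ depends on at most two signs. Graphs with $|O(S)|\ge4$ therefore contribute zero.

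If $|O(S)|=2$, at most $64$ coordinates of the covariance are nonzero, and each has absolute value at most $\mathbb E1_S$. By Lemma 6(2) and (8), these graphs contribute at most

$$64(d+1)\,\mathbb EZ^{d+1}\le448(d+1)\,k\tau\,(7m\tau)^d .$$

If $O(S)=\emptyset$, then $v^S=1_S$, and $S$ meets at most $d$ blocks. Let $Z_S$ be the sum of the $Z_i$ over these blocks. By independence of the blocks, a coordinate of the covariance vanishes unless it involves an arc in one of them. Two paths share at most $6kZ_S$ such coordinates. For each coordinate $a$,

$$\operatorname{Cov}(y_a,1_S)^2\le(\mathbb E\,y_a1_S)^2+(\mathbb Ey_a)^2(\mathbb E1_S)^2 .$$

Writing the squares as expectations over two independent samples gives

$$\|\operatorname{Cov}(y,1_S)\|_2^2\le6k\big(\mathbb E[1_S1'_SZ_S]+(\mathbb E1_S)^2\,\mathbb EZ_S\big).$$

Now sum over these graphs. By Lemma 6(3), at most $dZ_iZ^{d-1}$ of them lie on the common cells and meet block $i$. By the Cauchy–Schwarz inequality and (8), their total contribution is at most

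$$6k\Big(d\sum_i\mathbb E[Z_i^2Z^{d-1}]+3d\tau\,\mathbb EZ^d\Big)\le30d\,k\tau\,(7m\tau)^d .$$

Since $\beta^{2d}(7m\tau)^d\le e^{-16d}$, the sum (13) is at most $k\tau/100$. Hence $\|\tilde y-L\bar y\|_2\le\sqrt{k\tau}$, except with probability at most $1/100$.

All four events hold with probability more than $1/2$, and then $Y\in K$. Since $\|y_0-\bar y\|_2\le2k$, equation (11) gives $\|Y-\bar y\|_2\le2\sqrt{k\tau}+4\le\varrho$. Since $|\langle\sigma,\Pi y_0\rangle|\le M'$ and $\beta\ge4/k$, it also gives

$$\langle\sigma,\Pi Y\rangle\ge\tfrac12\big(\beta M'/2-M'/k\big)\ge\beta M'/8. \qquad\square$$

### 5.3 All subproblems at once

The vectors $y(P)$ have norm of order $k$, but the points of Lemma 7 lie within distance $3\sqrt{k\tau}$ of $\bar y$. This small radius makes a union bound over all subproblems possible.

We use Talagrand's inequality [21] in the following form. A convex $\varrho$-Lipschitz function of independent variables in $[0,1]$ differs from its median by at least $t$ with probability at most $4e^{-t^2/(4\varrho^2)}$. In particular, its mean and median differ by at most $8\varrho$.

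*Proof of Theorem 1.* Keep the notation of Section 5.2. Put $\xi=\bar q\mathbf1-q$ and

$$\Phi(\xi)=\sup\big\{\langle\xi,Y-\bar y\rangle:\ Y\in K,\ \langle\mathbf1,Y\rangle=M,\ \|Y-\bar y\|_2\le\varrho\big\}.$$

This function is nonnegative, convex and $\varrho$-Lipschitz. It satisfies

$$\inf_{Y\in K}\langle q,Y\rangle\le\langle q,\bar y\rangle-\Phi(\xi). \tag{14}$$

Given $\xi$, draw the signs $\sigma_i$ independently, with conditional means $(\Pi\xi)_i/4\in[-1,1]$. Different rows of $\Pi$ have disjoint supports. Thus $\sigma$ is uniform, and

$$\mathbb E[\xi\mid\sigma]=\kappa\,\Pi^\top\sigma,$$

where $\kappa>0$ is one quarter of the variance of a cost. Jensen's inequality, Lemma 7 and $\Pi\bar y=0$ give

$$\mathbb E\Phi(\xi)\ge\mathbb E\Phi(\kappa\Pi^\top\sigma)\ge\Delta:=\kappa\beta M'/16 .$$

We have $\Delta=\Theta(k^2/\sqrt{m\tau})$ and $\Delta/(k\varrho)=\Theta(\sqrt w/\tau)$. Since $\tau=O(\log^2w)$, we may assume that $\Delta\ge16k\varrho$. The median of $\Phi(\xi)$ is then at least $3\Delta/4$, and

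$$\Pr\big(\Phi(\xi)<\Delta/2\big)\le4e^{-\Delta^2/(64\varrho^2)}\le4e^{-4k^2}.$$

There are at most $3^{k^2}$ subproblems, each with at most $2^{k^2}$ relaxations. Neither the relaxations nor the distributions $\nu$ depend on $q$. So, with probability at least $1-e^{-k}$, we have $\Phi(\xi)\ge\Delta/2$ for every listed relaxation of every heavy subproblem.

Suppose that the event of Lemma 1 also holds. Each $\bar y$ is an average of paths, so $\langle q,\bar y\rangle\le z^*+2k^{3/2}$. By (14), every heavy subproblem has bound at most

$$z^*+2k^{3/2}-\Delta/2\le z^*-\Delta/4 .$$

Every cover with at most $T$ members contains a heavy subproblem. Hence $z^*-LB_T\ge\Delta/4$. Since $m=O(u)$ and $\sqrt\tau=O(\log(k/u))$, the theorem follows. $\square$

## 6 Conclusion

On random grids, a budget $TN$ ranging from polynomial to nearly exponential buys a gap of $k^2/\sqrt{\log(TN)}$, up to logarithmic factors. The generalized Gilmore–Lawler hierarchy attains this rate without branching and without semidefinite programming. With polynomial budgets, the best relative gap lies between $\Omega\big(1/(\log^{3/2}k\,\log\log k)\big)$ and $O(1/\sqrt{\log k})$, although every path is within a relative error $O(k^{-1/2})$ of the optimum.

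We have not determined whether the factors $\log(k/u)$ and $\log\log N$ are necessary. The lower bound applies to the schemes of Definition 1 and is not a running-time bound for arbitrary algorithms. Branching on general linear disjunctions, and cost-dependent cutting planes beyond the permitted lists, remain open.
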